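# The Price of Curvature: What Gaussian Variational Inference Measures in Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference is a standard way to approximate the posterior and the evidence of a neural network. Its large-sample theory assumes an invertible Fisher information, which overparameterized networks do not have. We develop the theory for real-analytic singular models. The best full-covariance Gaussian pays a complexity penalty of $\lambda_G\log n$, plus a term that converges in distribution. The **Gaussian learning coefficient** $\lambda_G$ is a rational number given by an exact formula, and no log-concave family improves on it. It also governs generalization: the training and test excess risks of a sampled model sum to $2\lambda_G/n$ asymptotically. Curvature separates $\lambda_G$ from Watanabe's learning coefficient $\lambda$, because a direction with no Fisher information can still incur a quartic loss. We quantify this effect by a noncommutative rank. We also compute $\lambda_G$ in closed form for linear networks of every depth and width, and for shallow tanh networks. In both families $\lambda_G/\lambda$ is unbounded.

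## 1 Introduction

Adding an unnecessary hidden unit to a wide network barely changes its asymptotic evidence penalty [2]. Adding a layer to a linear network need not raise that penalty at all [1]. Both facts rest on Watanabe's theorem, which replaces the classical penalty $\frac d2\log n$ by a smaller one, $\lambda\log n$ [29]. In practice the evidence is intractable, and one often maximizes the evidence lower bound (ELBO) over Gaussians instead [5]. This raises a basic question:

> *What complexity penalty does the best Gaussian approximation assign to a singular model, and how well does it generalize?*

Gaussian inference is well understood when the Fisher information is invertible [17]. Results for singular models concern particular models with factorized approximations [22, 28], or assume that the singularities have already been resolved by a nonlinear change of variables [3, 32]. To our knowledge, no general answer was available for Gaussians in a model's own parameters.

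**The Puzzle of Free Directions.** The posterior of a singular model spreads along directions that leave the predictions unchanged. A full covariance matrix can point along any direction, so one might expect a Gaussian to spread just as far. But the posterior follows a curved set, while a Gaussian extends along straight lines. A tangent line leaves that set at second order and incurs loss at fourth order. This limits the Gaussian to width $n^{-1/4}$.

**Our Contributions.** We assign each direction a width $n^{-a_i}$, require the loss to remain of order $1/n$, and let $\lambda_G$ be the least possible value of $\sum_i a_i$. This number answers the question above.

**Theorem 1.1 (Informal Version of Theorems 6.2 and 6.4).** *The optimal Gaussian free energy minus $\lambda_G\log n$ converges in distribution. The training and test excess risks of a sampled model sum to $(2\lambda_G+o_p(1))/n$.*

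**Theorem 1.2 (Informal Version of Theorem 6.5).** *At an optimum with Fisher rank $r$, the local coefficient is at least $r/2+\rho/4$. Here $\rho$ is the noncommutative rank of the model's second derivative on the Fisher null space. Equality holds for models that are quadratic in their parameters.*

**Theorem 1.3 (Informal Version of Theorems 7.1 and 7.2).** *A linear network of depth $L$ and width $h$ with a rank-$k$ teacher has $\lambda_G=h^2/2+(L-1)k(2h-k)/4$, whereas $\lambda\le h^2/2$. A tanh network with $p$ inputs, $H$ hidden units and a $k$-unit teacher has $\lambda_G=(kp+H)/2$.*

**Implications.** The Gaussian ELBO charges for depth and width that the evidence obtains almost for free. A mixture needs at least order $n^{\lambda_G-\lambda}$ Gaussian components to remain within bounded KL divergence of the posterior. Tempered Gaussian estimates of the learning coefficient converge to $\lambda_G$, so they are inconsistent for $\lambda$ whenever the two differ.

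## 2 Related Work

**Singular Learning Theory.** Watanabe established the asymptotics of the exact evidence [29], an identity relating training and test errors [30], and a tempered estimator of $\lambda$ [31]. The coefficient $\lambda$ has been studied for tanh networks [2], deep linear networks [1, 19] and low-rank adaptation [11]. Recent work derives PAC-Bayes bounds from it [27] and measures the error of the Laplace penalty in linear models [23]. Our treatment of the empirical process follows Watanabe's standard form.

**Variational Approximations.** The closest results treat factorized approximations for Gaussian mixtures [28] and two-layer linear networks [22]. Bhattacharya, Pati and Plummer [3] show that mean-field inference recovers $\lambda\log n$ in normal-crossing coordinates. Wei and Lau [32] build a variational family on the resolution map. Overpruning [25], underfitting at large width [8], and the harm caused by parameter invariances [18, 24] are known phenomena. We determine the exact large-sample penalty for the full Gaussian family.

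**Newton Polyhedra and Tensor Ranks.** Bounding $\lambda$ through a Newton polyhedron is classical [20, 26]. Optimizing that polyhedron over linear coordinates gives the *linear height* of Ikromov and Müller [14], which is the reciprocal of our local coefficient. Derksen's G-stable rank [9] is a related invariant, and Jiang [16] compares it with the log canonical threshold. We show that this kind of invariant governs Gaussian inference exactly, and we compute it for networks.

## 3 Model & Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact, convex and semialgebraic with nonempty interior, for example a ball. The prior has a continuous positive density $\pi$ on $\Theta$. Constants $c,C>0$ depend on the model and prior and may change between lines.

### 3.1 Analytic Models

Let $Z_1,\dots,Z_n$ be i.i.d., and let $\theta^*\in\Theta$ minimize the expected log loss of a model $p(z\mid\theta)$. Define
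$$f(z,\theta)=\log\frac{p(z\mid\theta^*)}{p(z\mid\theta)},\qquad K(\theta)=\mathbb Ef(Z,\theta),\qquad K_n(\theta)=\frac1n\sum_{i}f(Z_i,\theta),$$
and let $\Theta_0=\{\theta\in\Theta:K(\theta)=0\}$. The following standard conditions are in force throughout.

**Assumption 1 (Analytic Model).** On a bounded convex open set $\Theta^+\supset\Theta$:

1. each $f(z,\cdot)$ is continuous;
2. the map $\theta\mapsto f(\cdot,\theta)$ is real-analytic with values in $L^2$;
3. $K\not\equiv0$ and $\mathbb Ef(Z,\theta)^2\le CK(\theta)$.

The main example is realizable regression $y=g_\theta(x)+\varepsilon$, with standard Gaussian noise, bounded inputs and jointly analytic $g$. There $K=\frac12\|F\|_{L^2}^2$, where $F(\theta)=g_\theta-g_{\theta^*}$ is the *residual map*.

### 3.2 Exact and Gaussian Free Energies

Up to a term that does not depend on $q$, the negative ELBO is
$$\mathcal F_n(q)=n\,\mathbb E_qK_n+\mathrm{KL}(q\|\pi).$$
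Its minimum $F_n$ over all distributions is attained by the posterior $\pi_n$, and $\mathcal F_n(q)-F_n=\mathrm{KL}(q\|\pi_n)$. Watanabe's theorem [29] states that
$$F_n=\lambda\log n-(m-1)\log\log n+O_p(1),\tag{1}$$
where $(\lambda,m)$ are determined by $\int_\Theta e^{-tK}\asymp t^{-\lambda}(\log t)^{m-1}$.

Let $\mathcal G$ consist of the laws $N(\mu,\Sigma)$ conditioned on $\Theta$, with $\mu\in\Theta$ and arbitrary $\Sigma\succ0$. Conditioning is needed to keep $\mathrm{KL}(q\|\pi)$ finite. We study
$$F_n^G=\inf_{q\in\mathcal G}\mathcal F_n(q).$$
Appendix B treats unconditioned Gaussians and Gaussian priors for polynomial models.

## 4 Why Counting Dimensions Fails

When the optima form a nondegenerate manifold of codimension $r$, the evidence counts only the $r$ normal directions. A Gaussian matches this count when the manifold is flat and exceeds it when the manifold is curved.

**Proposition 4.1 (Flat and Curved Optima).** *Suppose $\Theta_0$ meets the interior of $\Theta$. Suppose also that near each point of $\Theta_0$, the zeros of $K$ form a manifold of codimension $r$ on which $\nabla^2K$ has rank $r$.*

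1. *If the manifold is affine near some interior point, then $F_n^G-F_n=O_p(1)$.*
2. *If it is affine near no point of $\Theta_0$, then $F_n^G-F_n\ge c\log n-O_p(1)$.*

The proof is in Appendix A.1. For the mechanism, take $K=(\theta_1\theta_2-1)^2$ and write $\theta=(1+u+v,\,1+u-v)$. Then
$$K=(2u+u^2-v^2)^2.$$
The direction $v$ carries no Fisher information, but moving along it costs $v^4$. A Gaussian can have widths $n^{-1/2}$ in $u$ and $n^{-1/4}$ in $v$, for a penalty of $\frac34\log n$. The posterior follows the hyperbola and pays $\frac12\log n$.

## 5 The Gaussian Learning Coefficient

### 5.1 Geometric Intuition: Widths as Weights

A Gaussian with widths $n^{-a_i}$ pays about $(\sum_i a_i)\log n$ in relative entropy. Under it, a monomial $z^\alpha$ has size $n^{-\langle a,\alpha\rangle}$. To keep $nK$ bounded, each monomial of $K$ should therefore have weight at least one.

### 5.2 Formal Definition

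**Definition 5.1 (Gaussian Learning Coefficient).** A *frame* at a zero $\theta$ of $K$ is a basis $u_1,\dots,u_d$ with weights $a_1,\dots,a_d\ge0$. Its *cost* is $\sum_i a_i$. It is *admissible* if $\langle a,\alpha\rangle\ge1$ for every monomial $z^\alpha$ that occurs in the Taylor series of $K(\theta+\sum_i z_iu_i)$. Let $\lambda_G(\theta)$ be the least cost of an admissible frame, and set
$$\lambda_G=\min_{\theta\in\Theta_0}\lambda_G(\theta).$$

**Lemma 5.2 (Basic Properties).**

1. *Admissibility depends only on the nested subspaces $V_s=\operatorname{span}\{u_i:a_i\le s\}$.*
2. *The value $\lambda_G(\theta)$ is unchanged by invertible affine reparameterization, or by replacing $K$ with a locally comparable analytic function.*
3. *If $K\asymp\|F\|^2$ with $F$ analytic and Hilbert-valued, a frame is admissible exactly when every monomial of $F$ has weight at least $1/2$.*
4. *Both minima are attained and rational, and $\lambda_G(\cdot)$ is lower semicontinuous.*

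Our upper bounds need room to place a Gaussian around an optimal frame.

**Assumption 2 (Interior Optimum).** The minimum defining $\lambda_G$ is attained in the interior of $\Theta$.

We verify this assumption for the networks of Section 7.

## 6 Consequences for Gaussian Inference

We first establish a deterministic tradeoff between entropy and risk, and then add sampling noise. Full proofs are in Appendix A.3.

### 6.1 The Entropy Cost of Low Risk

**Theorem 6.1.**

1. *Every log-concave density $q$ on $\Theta$ satisfies $\mathrm{KL}(q\|\pi)\ge\lambda_G\log(1/\mathbb E_qK)-C$.*
2. *Under Assumption 2, for each $t\ge1$ some $q\in\mathcal G$ has $\mathbb E_qK\le C/t$ and $\mathrm{KL}(q\|\pi)\le\lambda_G\log t+C$.*

The first bound is uniform over all means and principal axes, so moving or rotating the Gaussian with $n$ cannot improve the coefficient. The proof bounds each rescaled Taylor coefficient by $\mathbb E_qK$ and combines the bounds by linear programming duality.

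### 6.2 Free Energy and Generalization

**Theorem 6.2 (Gaussian Free Energy).** *Under Assumptions 1 and 2, $F_n^G-\lambda_G\log n$ converges in distribution to a finite random variable. The infimum of $\mathcal F_n$ over all log-concave densities is also $\lambda_G\log n+O_p(1)$.*

Unlike (1), this expansion has no $\log\log n$ term. Tightness follows from Theorem 6.1. For convergence, we approximate the objective uniformly by functions that are definable in an o-minimal structure and so cannot oscillate.

**Corollary 6.3 (Variational Gap).** *Under the same assumptions,*
$$\inf_{q\in\mathcal G}\mathrm{KL}(q\|\pi_n)=(\lambda_G-\lambda)\log n+(m-1)\log\log n+O_p(1).$$
*Mixtures of $M$ log-concave densities reduce this by at most $\log M+O_p(1)$, uniformly in $M$.*

Convergence lets us compare the optimization problem at nearby scales. This yields a Gaussian counterpart of Watanabe's identity for the exact posterior [30].

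**Theorem 6.4 (Generalization).** *Under Assumptions 1 and 2, let $q_n\in\mathcal G$ satisfy $\mathcal F_n(q_n)\le F_n^G+o_p(1)$. Then $n\mathbb E_{q_n}K=O_p(1)$, and*
$$n\big(\mathbb E_{q_n}K+\mathbb E_{q_n}K_n\big)\xrightarrow{p}2\lambda_G,\qquad\liminf_{n\to\infty}\ n\,\mathbb E\big[\mathbb E_{q_n}K\big]\ge\lambda_G.$$
*Suppose instead that $q_n$ minimizes $n\beta_n\mathbb E_qK_n+\mathrm{KL}(q\|\pi)$ over $\mathcal G$ up to $o_p(1)$, where $\beta_n\to0$ and $n\beta_n\to\infty$. Then $n\beta_n\mathbb E_{q_n}K_n\xrightarrow{p}\lambda_G$.*

### 6.3 The Quarter Cost of Curvature

Suppose $K\asymp\|F\|^2$ near a zero $\theta$, with $F$ analytic and Hilbert-valued. Let $r=\operatorname{rank}DF(\theta)$ and $N=\ker DF(\theta)$. In regression these are the rank and null space of the Fisher information. Define
$$\rho=\min\big\{2\dim N-\dim V-\dim V':\ V,V'\subseteq N\text{ subspaces},\ D^2F(\theta)[V,V']=0\big\}.$$
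This is the *noncommutative rank* of the family of scalar Hessians of $F$ restricted to $N$ [12]. It is at least the ordinary rank of each one.

**Theorem 6.5 (Curvature Bound).**
$$\frac r2+\frac\rho4\le\lambda_G(\theta)\le\frac r2+\frac{d-r}4.$$
*The lower bound is an equality if $F$ is a polynomial of degree at most two.*

On a nondegenerate manifold of optima, $\rho$ is the noncommutative rank of the second fundamental form. When $\rho=d-r$, every redundant parameter costs $1/4$. The noncommutative rank of rational matrices is computable in deterministic polynomial time [13]. The same therefore holds for $\lambda_G(\theta)$ at a rational zero of an explicitly given rational quadratic map.

## 7 Exact Coefficients for Neural Networks

We use the regression setting of Section 3.1, with inputs whose support has nonempty interior.

### 7.1 Deep Linear Networks

Let $g_\theta(x)=W_L\cdots W_1x$, with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. Let the teacher $W^*$ have rank $k$, and put $s_\ell=d_\ell-k$.

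**Theorem 7.1.** *Suppose the interior of $\Theta$ contains a factorization of $W^*$ in which every factor has rank $k$. Then Assumption 2 holds and*
$$\lambda_G=\frac{(L+1)k^2}{4}+\frac k2\sum_{\ell=0}^Ls_\ell+\frac12\min_{1\le\ell\le L}s_{\ell-1}s_\ell.$$

The proof uses the network's symmetries twice. They first reduce every optimum to one point, and then reduce every frame to a block form in which the remaining problem is a fractional minimum cut.

If all widths equal $h$, the formula becomes $h^2/2+(L-1)k(2h-k)/4$. In contrast, $\lambda\le h^2/2$ at every depth. Indeed, there are nearby optima with $W_2,\dots,W_L$ invertible, and at those points the product map is a submersion.

### 7.2 Shallow Tanh Networks

Let $g_\theta(x)=\sum_{i=1}^Hc_i\tanh(b_i\cdot x)$, with $x\in\mathbb R^p$. The teacher has $k\le H$ units with nonzero outer weights. Its inner weights are nonzero and distinct up to sign.

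**Theorem 7.2.** *Suppose the teacher, padded with zeros, lies in the interior of $\Theta$. Then Assumption 2 holds and $\lambda_G=(kp+H)/2$.*

An optimal frame pins each spare outer weight to zero and leaves its inner weights free. Pruning of the kind observed in [25] is thus optimal to leading order, even with full covariance. For $p=1$ and $k=0$, the evidence has $\lambda=(H+j^2+j)/(4j+2)$ with $j=\lfloor\sqrt H\rfloor$ [2]. Hence $\lambda_G/\lambda\sim\sqrt H$.

| Model | $d/2$ | $\lambda$ | $\lambda_G$ |
|---|---|---|---|
| Scalar product, nonzero teacher | $1$ | $1/2$ | $3/4$ |
| Linear, depth $L$, width $h$, full-rank teacher | $Lh^2/2$ | $h^2/2$ | $(L+1)h^2/4$ |
| Tanh, 100 units, scalar input, zero teacher | $100$ | $5$ | $50$ |

## 8 Discussion & Implications

The evidence measures the volume of the set of nearly optimal parameters. The Gaussian ELBO measures the volume of the largest ellipsoid inside that set. Curvature can separate these volumes by a power of $n$, so comparing architectures by their ELBOs can give a different ranking from comparing their evidences. When $\lambda_G>\lambda$, closing the gap requires leaving the log-concave class or reparameterizing nonlinearly.

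Our results hold for a fixed model as $n\to\infty$ and concern the global optimum of the ELBO. They require analyticity, so they do not cover ReLU networks. Theorem 6.4 describes a model sampled from $q_n$. It does not determine the error of the averaged predictive distribution, which can be smaller.

## A Omitted Proofs

We use four published facts.

- **(F1) Curve selection [4].** Each point in the closure of a subanalytic set is the initial point of a real-analytic arc that lies in the set for small positive times.
- **(F2) Tame integration [7, 10].** Finite parameter integrals of globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Definability is preserved by arithmetic, logarithms and infima. A bounded definable function of one variable has a limit at infinity.
- **(F3) Resolution of singularities [29].** Finitely many analytic charts $g:[-1,1]^d\to\Theta^+$ cover $\Theta$ and satisfy $K(g(u))\asymp u^{2\gamma}$, for a multi-index $\gamma$ depending on the chart. The charts may be taken arbitrarily small.
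- **(F4) Log-concave densities [21, Theorem 5.14].** An isotropic log-concave density on $\mathbb R^d$ is at least some $c_d>0$ on the centered ball of radius $1/9$.

### A.1 Proofs from Section 4

*Proof of Proposition 4.1.* Here $(\lambda,m)=(r/2,1)$. In an admissible frame, each vector of weight below $1/2$ lies in the kernel of the positive semidefinite Hessian. At least $r$ weights are therefore at least $1/2$.

If the cost equals $r/2$, the remaining $d-r$ weights are zero. Then $K$ vanishes on the affine span of those directions, so the manifold is locally affine. Conversely, at an affine point, tangent weights $0$ and normal weights $1/2$ are admissible.

In case 1, Assumption 2 thus holds with $\lambda_G=r/2$, and Corollary 6.3 applies. In case 2, attainment gives $\lambda_G>r/2$. The claim follows from (1), Lemma A.2 and inequality (4) below, none of which uses Assumption 2. ∎

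### A.2 Proofs from Section 5

*Proof of Lemma 5.2.* By multilinearity, admissibility means that $D^jK(\theta)$ vanishes on $V_{s_1}\times\dots\times V_{s_j}$ whenever $\sum_i s_i<1$. This proves part 1.

Group the Taylor series by weight. Only finitely many weight values lie below one, so admissibility is equivalent to
$$K\Big(\theta+\sum_i\tau^{a_i}z_iu_i\Big)=O(\tau)\quad\text{as }\tau\downarrow0,\text{ for every small }z.$$
This gives part 2. The same grouping for $F$, with $O(\tau^{1/2})$, gives part 3.

By part 1, applying Gram–Schmidt in order of increasing weight reduces any frame to an orthogonal matrix $U$. Let $K_\alpha(\theta,U)$ be the Taylor coefficients of $z\mapsto K(\theta+Uz)$. Let $\mathcal A(\theta,U)$ be the set of coordinatewise minimal $\alpha$ with $K_\alpha\ne0$. It is nonempty, excludes $0$, and is finite by Dickson's lemma. The best cost for $U$ is the rational number
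$$\Lambda(\theta,U)=\min\Big\{\sum_i a_i:\ a\ge0,\ \langle a,\alpha\rangle\ge1\text{ for }\alpha\in\mathcal A(\theta,U)\Big\}.\tag{2}$$
These finitely many coefficients remain nonzero near $(\theta,U)$. Hence $\Lambda$ is lower semicontinuous. Compactness of $O(d)$ and $\Theta_0$ gives part 4. ∎

### A.3 Proofs from Section 6

We begin with a Markov–Remez inequality that is uniform over segments. Such inequalities for analytic functions appear in [6]. We include a proof of the form we need.

**Lemma A.1.** *For $\theta,\theta+v\in\Theta$, put $h(s)=K(\theta+sv)$. With constants independent of $(\theta,v)$:*

- *(a) $\|h\|_{C^j[0,1]}\le C_j\int_{1/2}^1h$ for every $j$;*
- *(b) $h(s)\le Cs^D\int_{1/2}^1h$ whenever $s\ge1$ and $\theta+sv\in\Theta$.*

*Proof.* Fix $j$ and a nondegenerate closed interval $I\subseteq[0,1]$. We first show that $\|h\|_{C^j[0,1]}\le C\sup_Ih$. Both sides are subanalytic functions on the compact set of pairs $(\theta,v)$. If the right side is zero, so is the left, by analyticity.

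Suppose their ratio is unbounded. Apply (F1) to the set
$$\{(\theta,v,\eta):0<\eta<1,\ 0<\sup\nolimits_Ih<\eta\|h\|_{C^j}\}$$
at a limit point with $\eta=0$. This gives an analytic arc $(\theta(\tau),v(\tau))$ along which the ratio diverges. The function $K(\theta(\tau)+sv(\tau))$ is analytic near $\{0\}\times[0,1]$ and not identically zero. It therefore equals $\tau^lg(\tau,s)$, with $g$ analytic and $g(0,\cdot)\not\equiv0$. The ratio then tends to $\|g(0,\cdot)\|_{C^j}/\sup_Ig(0,\cdot)$, which is finite. This is a contradiction.

Take $I=[1/2,1]$. The case $j=1$ bounds the Lipschitz constant of $h\ge0$ by $C\sup_Ih$, so $\sup_Ih\le C\int_Ih$. This proves (a).

Taking $I=[0,1/2]$ and rescaling $v$ gives $\sup_{[0,s]}h\le C\sup_{[0,s/2]}h$. Iterating $\lceil\log_2s\rceil$ times and applying (a) proves (b). ∎

*Proof of Theorem 6.1.* **Part 1.** Let $q$ have mean $\mu$ and covariance $U\operatorname{diag}(\sigma_i^2)U^\top$. Gaussians maximize entropy at fixed covariance, so
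$$\mathrm{KL}(q\|\pi)\ge-\sum_i\log\sigma_i-C.$$
It suffices to show that $\prod_i\sigma_i\le C(\mathbb E_qK)^{\lambda_G}$.

Put $\tilde K(z)=K(\mu+U\operatorname{diag}(\sigma)z)$. By (F4), the ball $|z|\le1/9$ maps into $\Theta$, and $\int_{|z|\le1/9}\tilde K\le C\mathbb E_qK$. Apply Lemma A.1(a) along each radius and integrate over directions. The degree-$j$ Taylor term of $\tilde K$ then has $L^1$ norm at most $C_j\mathbb E_qK$ on the unit sphere. Equivalence of norms on homogeneous polynomials gives
$$|K_\alpha(\mu,U)|\,\sigma^\alpha\le C_\alpha\,\mathbb E_qK\qquad\text{for every }\alpha.\tag{3}$$

By compactness, we may assume that $(\mu,U)$ lies in a small neighborhood of a fixed $(\theta,U_0)\in\Theta\times O(d)$. Note that $\sigma_i\le\operatorname{diam}\Theta$. If $K(\theta)>0$, then (3) with $\alpha=0$ bounds $\mathbb E_qK$ below, and the claim follows.

If $K(\theta)=0$, then (3) gives $\sigma^\alpha\le C\mathbb E_qK$ for all $\alpha\in\mathcal A(\theta,U_0)$. Duality for (2) supplies $y_\alpha\ge0$ with $\sum_\alpha y_\alpha=\Lambda(\theta,U_0)$ and $\sum_\alpha y_\alpha\alpha_i\le1$ for each $i$. Since $\sigma$ and $K$ are bounded,
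$$\prod_i\sigma_i\le C\prod_\alpha(\sigma^\alpha)^{y_\alpha}\le C(\mathbb E_qK)^{\Lambda(\theta,U_0)}\le C(\mathbb E_qK)^{\lambda_G}.$$

**Part 2.** Choose an optimal orthonormal frame at an interior point $\theta$. Split $z=(z_0,z_+)$ into coordinates of zero and positive weight. If $\langle a_+,\beta\rangle<1$, then $\partial_{z_+}^\beta K$ restricted to $z_+=0$ has zero Taylor series. It therefore vanishes on that entire convex slice of $\Theta^+$.

Choose an integer $M$ with $M\min a_+\ge1$. Taylor's theorem in $z_+$ gives
$$K(\theta+Uz)\le C\sum_{|\beta|\le M,\ \langle a_+,\beta\rangle\ge1}|z_+^\beta|$$
whenever $\theta+Uz\in\Theta$ and $|z_+|$ is small. The sum includes every $\beta$ with $|\beta|=M$, so the bound extends to all of $\Theta$ by boundedness of $K$.

Let $q$ be $N(\theta,U\operatorname{diag}(t^{-2a_i})U^\top)$ conditioned on $\Theta$. The conditioning event has probability at least $c$. Thus $\mathbb E_qK\le C/t$, and the density of $q$ is at most $Ct^{\lambda_G}$. ∎

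We next control the noise. For functions $X$ on $\Theta$ that vanish on $\Theta_0$, write $\|X\|=\sup_{\Theta\setminus\Theta_0}|X|/\sqrt K$.

**Lemma A.2.** *There is a separable Banach space $\mathcal B$ with this norm, in which functions analytic on $\Theta^+$ are dense, such that $X_n=\sqrt n(K-K_n)$ converges in law in $\mathcal B$ to a centered Gaussian element.*

*Proof.* Take the charts in (F3) small enough that $f(\cdot,g(u))=\sum_\alpha b_\alpha u^\alpha$ with $\sum_\alpha\|b_\alpha\|_2<\infty$. Assumption 1 gives $\|f(\cdot,g(u))\|_2\le C|u^\gamma|$, so $b_\alpha=0$ unless $\alpha\ge\gamma$.

Put $\nu_n(b)=n^{-1/2}\sum_i(\mathbb Eb-b(Z_i))$. Almost surely, $X_n(g(u))=\sum_\alpha\nu_n(b_\alpha)u^\alpha$ for all $u$. Indeed, equality holds almost surely at each $u$, and both sides are continuous.

Let $(e_j)$ be an orthonormal basis for the closed span of the centered $b_\alpha$ from all charts. The functions $\phi_j(\theta)=\mathbb E[e_j(Z)f(Z,\theta)]$ are analytic and have finite norm. Let $\mathcal B$ be their closed span. Write $b^{>J}$ for the component of $b-\mathbb Eb$ orthogonal to $e_1,\dots,e_J$. Then
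$$\sup_n\ \mathbb E\Big\|X_n-\sum_{j\le J}\nu_n(e_j)\phi_j\Big\|\le C\sum_{\text{charts}}\sum_\alpha\|b_\alpha^{>J}\|_2\longrightarrow0$$
as $J\to\infty$, by dominated convergence. The same tail bound holds with independent standard normals in place of the $\nu_n(e_j)$. The finite-dimensional central limit theorem completes the proof. ∎

*Proof of Theorem 6.2.* For $t\ge1$ and $X\in\mathcal B$, define
$$J_t(q,X)=t\,\mathbb E_qK-\sqrt t\,\mathbb E_qX+\mathrm{KL}(q\|\pi)-\lambda_G\log t,\qquad\Psi_t(X)=\inf_{q\in\mathcal G}J_t(q,X).$$
Then $F_n^G-\lambda_G\log n=\Psi_n(X_n)$.

**Step 1: Uniform bounds.** Write $\kappa=t\,\mathbb E_qK$. For log-concave $q$, Theorem 6.1(1) and Jensen's inequality give
$$J_t(q,X)\ge\kappa-\|X\|\sqrt\kappa-\lambda_G\log\kappa-C.\tag{4}$$
Together with Theorem 6.1(2), this shows that $|\Psi_t(X)|\le C_B$ whenever $\|X\|\le B$. The same bound holds for the infimum over all log-concave densities. Since $\|X_n\|=O_p(1)$, this proves the theorem's second claim.

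Inequality (4) also gives $\kappa\le C_B'$ for every log-concave $q$ with $J_t(q,X)\le C_B+1$. Hence $\Psi_t$ is Lipschitz on each ball of $\mathcal B$, uniformly in $t$.

**Step 2: Truncation.** Fix an analytic $X\in\mathcal B$. We will show that $\Psi_t(X)$ converges. Approximating $\log\pi$ uniformly by a polynomial changes $J_t$ by a uniformly small amount, so we may assume that $\log\pi$ is a polynomial.

Represent $q\in\mathcal G$ as the law of $\mu+Sz$, where $z$ is standard Gaussian conditioned on the convex set $S^{-1}(\Theta-\mu)$. This set contains $0$. For $R\ge1$, let $q_R$ be the law obtained by conditioning further on $|z|\le R$. It is log-concave.

Each of the functions $h=1$, $h=|z|^2$ and $h=K(\mu+Sz)$ satisfies the bound in Lemma A.1(b) along every ray that extends beyond radius $R$. Integrating in polar coordinates gives
$$\mathbb E_q[h;\,|z|>R]\le\epsilon_R\,\mathbb E_q[h;\,|z|\le1],$$
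where $\epsilon_R\to0$ independently of $(\mu,S)$. For large $R$, this has three consequences:

- The ratio $\mathbb E_qK/\mathbb E_{q_R}K$ is $1+O(\epsilon_R)$.
- By Cauchy–Schwarz, $|\mathbb E_qX-\mathbb E_{q_R}X|\le C\epsilon_R\|X\|\sqrt{\mathbb E_qK}$.
- The two KL terms differ by $O(\epsilon_R)$. Each is the expectation of $-|z|^2/2-\log\pi$ minus a log normalizer, and the normalizers have ratio $1+O(\epsilon_R)$.

Thus $|J_t(q,X)-J_t(q_R,X)|\le C_X\epsilon_R(1+\kappa)$, where $\kappa$ may be computed under either law. Put $\Psi_{t,R}(X)=\inf_{q\in\mathcal G}J_t(q_R,X)$. Apply Step 1 first to near-minimizers for $\Psi_t$, and then to those for $\Psi_{t,R}$. We obtain
$$\sup_{t\ge1}|\Psi_t(X)-\Psi_{t,R}(X)|\longrightarrow0\qquad(R\to\infty).$$

**Step 3: Convergence.** For fixed $R$, the quantity $J_t(q_R,X)$ is built by algebraic operations and logarithms from $t$, $|\det S|$, and integrals over $\{|z|\le R,\ \mu+Sz\in\Theta\}$. The integrands are globally subanalytic in $(\mu,S,z)$. By (F2), the bounded function $t\mapsto\Psi_{t,R}(X)$ converges. By Step 2, so does $\Psi_t(X)$.

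Density of the analytic functions and the uniform Lipschitz bound now show that $\Psi_t$ converges to a continuous function $\Psi_\infty$, uniformly on compact subsets of $\mathcal B$. Let $X_\infty$ be the limit in Lemma A.2. Then $\Psi_n(X_n)$ converges in law to $\Psi_\infty(X_\infty)$. ∎

*Proof of Corollary 6.3.* Subtract (1) from Theorem 6.2. For mixtures we use the standard entropy bound [15]. If $q=\sum_{j\le M}p_jq_j$, then $q\ge p_jq_j$ for each $j$, so
$$\mathcal F_n(q)\ge\sum_jp_j\big(\mathcal F_n(q_j)+\log p_j\big)\ge\min_j\mathcal F_n(q_j)-\log M.$$
Now apply the log-concave part of Theorem 6.2. ∎

*Proof of Theorem 6.4.* Put $\kappa_n=n\mathbb E_{q_n}K$ and $\chi_n=\sqrt n\,\mathbb E_{q_n}X_n$. Both are $O_p(1)$ by (4). For fixed $s\in[-1,1]$, using $q_n$ at scale $ne^s$ gives
$$\Psi_{ne^s}(X_n)\le\Psi_n(X_n)+(e^s-1)\kappa_n-(e^{s/2}-1)\chi_n-\lambda_Gs+o_p(1).$$
The sequence $X_n$ is tight, and $\Psi_t$ converges uniformly on compact sets. Therefore $\Psi_{ne^s}(X_n)-\Psi_n(X_n)=o_p(1)$. Using both $s$ and $-s$, we get for each $s\in(0,1]$
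$$|\kappa_n-\chi_n/2-\lambda_G|\le Cs(\kappa_n+|\chi_n|)+o_p(1).$$
Letting $s\downarrow0$ shows that $\kappa_n-\chi_n/2\to\lambda_G$ in probability. Since $n\mathbb E_{q_n}K_n=\kappa_n-\chi_n$, the identity follows.

Next, $\Psi_n(-X_n)\le\Psi_n(X_n)+2\chi_n+o_p(1)$. Consequently,
$$\kappa_n\ge\lambda_G+D_n-o_p(1),\qquad D_n=\tfrac14\big(\Psi_n(-X_n)-\Psi_n(X_n)\big).$$
The variables $D_n$ converge in law to a symmetric variable $D$, because $X_\infty$ is symmetric. Since $\kappa_n\ge0$, Fatou's lemma gives $\liminf\mathbb E\kappa_n\ge\mathbb E(\lambda_G+D)_+\ge\lambda_G$.

For the tempered objective, repeat the first argument with scale $n\beta_n$ and noise $\sqrt{\beta_n}X_n$. The noise tends to zero in probability. Hence the corresponding $\chi_n$ tends to zero and $\kappa_n-\chi_n$ tends to $\lambda_G$. ∎

*Proof of Theorem 6.5.* Fix an admissible frame and $0<s<1/2$. Let $V$ be spanned by the vectors of weight below $s$, and $V'$ by those of weight below $1/2-s$. Lemma 5.2(3) gives $V,V'\subseteq N$ and $D^2F[V,V']=0$. Hence
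$$\#\{i:a_i\ge s\}+\#\{i:a_i\ge\tfrac12-s\}\ge2r+\rho.$$
Integrating over $s$ gives $2\sum_i\min(a_i,\frac12)\ge r+\rho/2$, which proves the lower bound.

For the upper bound, use weight $1/4$ on $N$ and $1/2$ on a complement.

Now let $F$ be quadratic, and let $V,V'$ attain $\rho$. By symmetry, $D^2F[V\cap V',\,V+V']=0$. This replacement preserves the sum of the dimensions, so we may assume $V\subseteq V'$. Assign weight $0$ to $V$, weight $1/4$ to a complement of $V$ in $V'$, and weight $1/2$ to a complement of $V'$. The frame is admissible, and its cost is $(2d-\dim V-\dim V')/4=r/2+\rho/4$. ∎

### A.4 Proofs from Section 7

*Proof of Theorem 7.1.* By Lemma 5.2, we may take $F=W_L\cdots W_1-W^*$ and change bases in every layer. Orbits of this action are also used in [19] to study $\lambda$.

**Step 1: Reduction to one optimum.** Fix a factorization of $W^*$. Choose a complement $E_0$ of $\ker W^*$ and a complement $N_L$ of $\operatorname{im}W^*$. Set
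$$E_\ell=W_\ell\cdots W_1E_0,\qquad N_\ell=(W_L\cdots W_{\ell+1})^{-1}(N_L).$$
The induced map $\mathbb R^{d_\ell}\to\mathbb R^{d_L}/N_L$ has kernel $N_\ell$ and is an isomorphism on $E_\ell$. Thus $\mathbb R^{d_\ell}=E_\ell\oplus N_\ell$. In suitable bases,
$$W_\ell=\operatorname{diag}(I_k,D_\ell),\qquad W^*=\operatorname{diag}(I_k,0).$$
Rescaling the coordinates of $N_\ell$ by $\epsilon^\ell$ replaces every $D_\ell$ by $\epsilon D_\ell$ and preserves the local coefficient. By lower semicontinuity, that coefficient is at least its value at the point $\theta^\circ$ where all $D_\ell=0$. Every factorization with rank-$k$ factors is equivalent to $\theta^\circ$. So Assumption 2 holds, and it remains to compute $\lambda_G(\theta^\circ)$.

Write
$$W_\ell=\begin{pmatrix}I_k+A_\ell&B_\ell\\C_\ell&D_\ell\end{pmatrix}.$$
Call the first $k$ units of each layer *main* and the remaining $s_\ell$ units *spare*.

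**Step 2: Reduction to block frames.** Assign a generic real number $\varphi$ to each spare unit and to each main index, using the same number for a main index in all layers. Let $T_\tau$ multiply the parameter on an edge from $i$ to $j$ by $e^{\tau(\varphi_j-\varphi_i)}$. This linear map fixes $\theta^\circ$ and multiplies each entry of $F$ by a nonzero constant. It therefore preserves admissibility.

For any subspace $V$, the spaces $T_\tau V$ converge as $\tau\to\infty$ to a space spanned by eigenvectors of $T_1$. To see this, order the coordinates by decreasing eigenvalue and put a basis of $V$ in echelon form.

Apply this to the nested spaces $V_s$ of an admissible frame. The vanishing conditions in the proof of Lemma 5.2(1) are closed, so the limit gives an admissible frame of eigenvectors with the same cost. By genericity, each entry of the $B,C,D$ blocks has an eigenvalue shared with no other coordinate. We may thus assume that the frame consists of these coordinate vectors and a basis of the space of $A$ blocks.

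**Step 3: Lower bound.** We bound the weights on four disjoint groups of frame vectors.

1. On the $A$ blocks, the residual is $(I+A_L)\cdots(I+A_1)-I$. Its derivative has rank $k^2$ and kernel $N=\{\sum_\ell A_\ell=0\}$. On $N$, the trace of its quadratic part is $-\frac12\sum_\ell\operatorname{tr}(A_\ell^2)$. This form is nondegenerate, since it is a tensor product of nondegenerate forms on $\mathbf 1^\perp\subset\mathbb R^L$ and $\mathbb R^{k\times k}$. Theorem 6.5 gives cost at least $k^2/2+(L-1)k^2/4$.
2. Every entry of $B_1$ and $C_L$ occurs linearly in $F$. These entries cost at least $k(s_0+s_L)/2$.
3. For $1\le\ell<L$, the monomials $(B_{\ell+1})_{ij}(C_\ell)_{ji}$ occur in $F$. They involve $ks_\ell$ disjoint pairs of coordinates, which cost at least $ks_\ell/2$.
4. Suppose all $s_\ell>0$. Every input–output path through spare units has weight at least $1/2$. Let $w_\ell$ be the total weight on $D_\ell$. Averaging over these paths gives $\sum_\ell w_\ell/(s_{\ell-1}s_\ell)\ge1/2$, so $\sum_\ell w_\ell\ge\frac12\min_\ell s_{\ell-1}s_\ell$. This last bound is trivial if some $s_\ell=0$.

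The four bounds sum to the stated formula.

**Step 4: Upper bound.** Let $j$ minimize $s_{j-1}s_j$. On the $A$ blocks, use weight $1/4$ on $N$ and $1/2$ on a complement. Give weight $1/2$ to the entries of $D_j$, of $B_\ell$ for $\ell\le j$, and of $C_\ell$ for $\ell\ge j$. Give all other entries weight zero.

A path that visits a spare unit before layer $j$ must use $D_j$ or some $B_\ell$ with $\ell\le j$. A path that visits one at or after layer $j$ must use $D_j$ or some $C_\ell$ with $\ell\ge j$. Every such path contributes only monomials of weight at least $1/2$. The remaining paths give the residual in item 1, whose monomials also have weight at least $1/2$. The frame is therefore admissible, and its cost equals the formula. ∎

*Proof of Theorem 7.2.* At the padded teacher, give weight $1/2$ to all outer weights and to the teacher's inner weights. Give weight zero to the remaining coordinates. This frame is admissible and costs $(kp+H)/2$. We show that no optimum has a smaller coefficient.

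**Step 1: Linear independence.** Let $b$ range over finitely many nonzero vectors that are distinct up to sign. We claim that the functions
$$x_j,\qquad\tanh(b\cdot x),\qquad x_j\tanh'(b\cdot x),\qquad x_jx_l\tanh''(b\cdot x)\quad(j\le l)$$
are linearly independent. We use the classical pole argument.

A relation on the input support holds on all of $\mathbb R^p$ by analyticity. Restrict it to $x=sv$, where the numbers $|b\cdot v|$ are nonzero and distinct. For the largest of these, the pole of $\tanh(s\,b\cdot v)$ nearest the origin is not a pole for any other $b$. There the three types of terms have poles of orders one, two and three, so their coefficients vanish at $v$. Remove these terms and repeat. Such $v$ are dense, which proves the claim.

**Step 2: Clusters.** Fix an optimum. Flip signs so that inner weights that agree up to sign are equal, and group the units by inner weight. By Step 1, each teacher unit corresponds to a cluster whose outer weights have nonzero sum.

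The derivative of a cluster with inner weight $b$ is
$$\Big(\sum_i\delta c_i\Big)\tanh(b\cdot x)+\Big(\sum_ic_i\,\delta b_i\Big)\cdot x\,\tanh'(b\cdot x).$$
By Step 1, the Fisher rank is the sum of the cluster ranks, and the null space is the direct sum of the cluster null spaces.

Step 1 also provides a linear functional that sums the coefficients of $x_1\tanh'(b\cdot x)$ over all clusters, including $b=0$. Applied to the quadratic part of $F$, it gives
$$Q=\sum_i\delta c_i\,\delta b_{i1}.$$
By Theorem 6.5, the local coefficient is at least the sum over clusters of $r'/2+\rho'/4$. Here $r'$ is the cluster's Fisher rank and $\rho'$ is the rank of $Q$ on its null space.

**Step 3: Counting.** On a cluster of $h$ units, $Q$ has rank $2h$. Restriction to a subspace of codimension $r'$ lowers this by at most $2r'$. Every cluster therefore contributes at least $h/2$.

A teacher cluster has $r'=p+1$. On its null space, $Q$ pairs $\mathbf1^\perp$ with $c^\perp$ in $\mathbb R^h$, where $c$ is its vector of outer weights. The pairing is nondegenerate because $\langle\mathbf1,c\rangle\ne0$. Thus $\rho'=2(h-1)$, and the cluster contributes $(p+h)/2$. Summing over clusters gives $(kp+H)/2$. ∎

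## B Relaxation of Compactness

**Proposition B.1.** *Consider realizable Gaussian regression in which $g_\theta(x)$ is polynomial in $\theta$, with coefficients bounded in $x$ and $K\not\equiv0$. Let $\pi$ be a nondegenerate Gaussian on $\mathbb R^d$, and let $\mathcal G$ contain all nondegenerate Gaussians. Then the convergence in Theorem 6.2 and all conclusions of Theorem 6.4 hold, with $\lambda_G$ minimized over all zeros of $K$.*

In particular, the formula of Theorem 7.1 applies to ordinary Gaussian inference with a Gaussian prior.

*Proof.* Since $K$ is a polynomial, only finitely many programs (2) occur, so the minimum is attained. The Gaussian from Theorem 6.1(2) satisfies the same two bounds without conditioning.

For the lower bound, write $q=N(\mu,SS^\top)$ and set
$$M(R)=\sup\big\{|\det S|\,(\mathbb E_qK)^{-\lambda_G}:\ |\mu|,\|S\|\le R,\ \det S\ne0\big\}.$$
The uniform law on $\mu+S\{|z|\le1\}$ has mean risk at most $C\mathbb E_qK$. Applying Theorem 6.1(1) to it on a large ball shows that $M(R)$ is finite. The function $M$ is semialgebraic, so it grows at most polynomially. Moreover,
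$$\mathrm{KL}(q\|\pi)\ge c(|\mu|^2+\|S\|^2)-\log|\det S|-C.$$
The quadratic term absorbs $\log M(1+|\mu|+\|S\|)$. Hence Theorem 6.1(1) and inequality (4) hold for all $q\in\mathcal G$.

The residuals lie in a finite-dimensional space of bounded functions. In an orthonormal basis of that space,
$$K=\tfrac12|F|^2,\qquad nK_n=\tfrac n2F^\top\hat G_nF-\sqrt n\,\zeta_n^\top F,$$
where $\hat G_n\to I$ in probability and $\zeta_n$ is asymptotically standard Gaussian. Put $X_n=\zeta_n^\top F$, so that $\|X_n\|\le\sqrt2|\zeta_n|$. Uniformly in $q$,
$$\mathcal F_n(q)-\lambda_G\log n=J_n(q,X_n)+o_p(1)\cdot n\mathbb E_qK.$$
By (4), near-minimizers of either objective have $n\mathbb E_qK=O_p(1)$, so the last term is $o_p(1)$ for them. The same holds for the tempered objective.

Finally, for $X=\zeta^\top F$, the function $J_t(q,X)$ is a polynomial in $(\sqrt t,\mu,S)$ minus $\log|\det S|+\lambda_G\log t$. It is definable without truncation. Step 3 of the proof of Theorem 6.2 and the proof of Theorem 6.4 now apply. ∎
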